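# The Optimal Sparsity-Independent One-Sided RIP Bound in Generalized Orthogonal Matching Pursuit with $N\ge3$

Claude

*Autonomous unpublished manuscript*

***Abstract*—The generalized orthogonal matching pursuit (gOMP) selects $N$ atoms per iteration. Existing conditions under which it recovers every $K$-sparse signal in $K$ iterations use both inequalities of the restricted isometry property (RIP). We show that for $N\ge3$ and unit-norm atoms, the lower inequality of order $NK$ is enough, provided its constant is at most $c_N=\frac{(N-2)^2}{5N^2-8N+4}$. For each $N\ge3$, no larger constant works for all $K$. For $N=2$, no positive constant works for all $K$. The recovery theorem also covers noise and unnormalized atoms. In terms of the usual RIP constant, it gives the sufficient condition $\delta_{NK}\le\min\{\frac13,\frac{(N-2)^2}{N^2+4N-4}\}$ for $N\ge3$.**

***Index Terms*—Compressive sensing, generalized orthogonal matching pursuit, one-sided restricted isometry property, restricted eigenvalues.**

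## I. Introduction

The generalized orthogonal matching pursuit (gOMP) [1] estimates a vector $x\in\mathbb R^n$ with at most $K$ nonzero entries from

$$y=\Phi x+v,$$

where $\Phi$ is a real $m\times n$ sensing matrix and $v$ is noise. It adds $N$ columns (atoms) of $\Phi$ to its support estimate in each iteration. The case $N=1$ is the orthogonal matching pursuit (OMP) [2]. Its guarantees are usually stated through the restricted isometry property (RIP) [3], whose two sides we keep separate, as in [4], [5].

*Definition 1:* Let $\rho_s^-$ be the largest and $\rho_s^+$ the smallest number such that

$$\rho_s^-\|z\|_2^2\le\|\Phi z\|_2^2\le\rho_s^+\|z\|_2^2$$

for all $s$-sparse $z$. The RIP constant of order $s$ is $\delta_s=\max\{1-\rho_s^-,\rho_s^+-1\}$.

For $v=0$, recovery in $K$ iterations was proved in [1] under $\delta_{NK}<\frac{\sqrt N}{\sqrt K+3\sqrt N}$. Satpathi, Das and Chakraborty [6] relaxed this to either of

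$$\delta_{NK}<\frac{\sqrt N}{\sqrt K+2\sqrt N},\qquad \delta_{NK+1}<\frac{\sqrt N}{\sqrt K+\sqrt N}.\tag{1}$$

The factor 2 was reduced to 1.27 in [7], and the second bound was raised to $\sqrt{N/(K+N)}$ in [8], [9]. These bounds ensure a correct selection in every iteration, and they vanish as $K$ grows.

Bounds independent of $K$ come from Zhang's analysis of OMP [5]. Xu [10] proved recovery in $K$ iterations for $N\ge8$ under $\delta_{9K}\le1/10$ and a spark condition. (The journal version states $N=12$ and $\delta_{25K}\le1/10$.) Wang, Kwon, Li and Shim [11] gave, for $N\ge8$, the condition $\delta_{7K}\le1/8$ without noise and $\delta_{(N+1)K}\le1/8$ with noise. All these analyses need an upper bound on $\rho_s^+$ for some $s\ge K$. The residual estimates in [12] avoid such a bound, but their iteration count grows with the required accuracy.

In this letter we remove the upper inequality and find the exact constant that the lower one must have. For $N\ge2$, put

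$$b_N=\frac{(N-2)^2}{4N(N-1)},\qquad c_N=\frac{b_N}{1+b_N}=\frac{(N-2)^2}{5N^2-8N+4}.$$

We prove that, for $N\ge3$ and unit-norm atoms, the single condition

$$\rho_{NK}^-\ge1-c_N\tag{2}$$

guarantees recovery in at most $K$ iterations. Here $c_3=1/25$, $c_4=1/13$, $c_8=9/65$, and $c_N\to1/5$. We also prove that, for each $N\ge2$, replacing $c_N$ by any larger number allows failure for all large $K$.

Condition (2) admits matrices that are far from satisfying the RIP. Take a matrix with unit-norm atoms and $\delta_{NK}\le c_N/2$, scale it by $\sqrt{1-c_N/2}$, and append a row with all entries $\sqrt{c_N/2}$. The result has unit-norm atoms and satisfies (2), although $\rho_K^+\ge Kc_N/2$.

## II. Notations and a Brief Review of the gOMP Algorithm

### A. Notations

We largely follow [6]. The atoms are $\phi_i$, the support of $x$ is $T$, and $\Lambda^k$ is the support estimate after $k$ iterations. Set difference is written $T-\Lambda^k$. A subscript $I$ restricts a vector, or the columns of a matrix, to the index set $I$. The orthogonal projection onto the span of $\Phi_I$ is $P_I$, and $P_I^\perp$ is the complementary projection. The identity matrix is $\mathbf I$, the superscript $t$ denotes transposition, $\|\cdot\|$ is the Euclidean norm, and $a_+=\max\{a,0\}$. Throughout,

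$$M=N-1,\qquad \nu=1/M.$$

With this notation,

$$Nb_N=\frac{(1-\nu)^2}{4\nu},\qquad \frac N{1+Nb_N}=\frac4{1+\nu}.\tag{3}$$

### B. A Brief Review of the gOMP Algorithm

Table I states the algorithm. We assume $NK\le n$. Ties may be broken arbitrarily.

**TABLE I: gOMP ALGORITHM**

| Step | Operation |
|---|---|
| Input | $y,\Phi,K,N$ |
| Start | $k=0$, $\Lambda^0=\emptyset$, $\hat x^0=0$, $r^0=y$ |
| While $k<K$ and $r^k\ne0$ | Compute $g^k=\Phi^tr^k$. |
| | Let $h^{k+1}$ consist of $N$ indices outside $\Lambda^k$ with the largest $\lvert g_i^k\rvert$. |
| | Set $\Lambda^{k+1}=\Lambda^k\cup h^{k+1}$. |
| | Let $\hat x^{k+1}$ minimize $\lVert y-\Phi z\rVert$ over $z$ supported in $\Lambda^{k+1}$. |
| | Set $r^{k+1}=y-\Phi\hat x^{k+1}$ and increase $k$ by one. |
| Output | $\hat x=\hat x^k$ |

Since $r^k=P_{\Lambda^k}^\perp y$, the vector $g^k$ vanishes on $\Lambda^k$. We write

$$\mu_k=\min_{i\in h^{k+1}}|g_i^k|,\qquad \Delta_k=\|r^k\|^2-\|r^{k+1}\|^2,\qquad \bar r^k=P_{\Lambda^k}^\perp\Phi x.$$

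Then $|g_i^k|\le\mu_k$ for $i\notin h^{k+1}$, and $\|\bar r^k\|$ is nonincreasing in $k$.

## III. Proposed Bounds

We prove a scale-invariant statement which contains (2) as the case $s=1$.

*Theorem 1:* Let $N\ge3$ and $\rho_{NK}^->0$. Suppose that, for some $s\in\{1,\dots,N\}$,

$$\frac{\rho_s^+}{\rho_{NK}^-}\le\kappa:=\min\{1+sb_N,\ 2\}.\tag{4}$$

Then, for every $K$-sparse $x$ and every $v$, the gOMP output satisfies

$$\|\hat x-x\|\le\frac{8N+1}{\sqrt{\rho_{NK}^-}}\,\|v\|.$$

In particular, $\hat x=x$ when $v=0$.

Under (4), an iteration may miss $T$ entirely, so we cannot argue one iteration at a time as in [6]. Instead we follow the *deficit*

$$D_k=k-|T\cap\Lambda^k|.$$

We construct a potential that is large when the deficit is large, and small when few correct atoms remain. Together, these two properties prevent a deficit from lasting until the end.

Dividing $\Phi,y,v$ by a common factor, we may assume $\rho_{NK}^-=1$. Put $B=\Phi^t\Phi-\mathbf I$. If $|\Omega|\le NK$, then $B$ is positive semidefinite on vectors supported in $\Omega$. For such a vector $z$ and $I\subset\Omega$, the Cauchy–Schwarz inequality for this form gives

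$$\|(Bz)_I\|^2\le(\rho_{|I|}^+-1)\,z^tBz.\tag{5}$$

Under (4), averaging (5) over the $s$-element subsets of an $N$-element set $h\subset\Omega$ gives

$$\|(Bz)_h\|^2\le Nb_N\,z^tBz.\tag{6}$$

Call an iteration count $p$ reached by the algorithm *active* if

$$|T\cup\Lambda^p|\le NK\quad\text{and}\quad\|\bar r^p\|>4N\|v\|.$$

Fix an active $p$ and put $\Omega=T\cup\Lambda^p$. For $k\le p$, let $\mathcal V_k$ be the space of vectors $z$ supported in $\Omega$ with $\Phi_{\Lambda^k}^t\Phi z=0$. For $z\in\mathcal V_k$ and $\lambda\ge0$, define

$$
\begin{aligned}
Q_k(\lambda,z)&=z^tBz+\|z_{\Lambda^k}\|^2+(M^2-1)\|(z+\lambda\hat x^k)_{\Lambda^k-T}\|^2,\\
U_k(\lambda,z)&=2\|z_{\Omega-\Lambda^k}\|_1-2\lambda\langle g^k,z\rangle+Q_k(\lambda,z).
\end{aligned}
$$

An equivalent expression is

$$
\begin{aligned}
U_k(\lambda,z)={}&\|\Phi z-\lambda r^k\|^2-\lambda^2\|r^k\|^2+\sum_{i\in\Omega-\Lambda^k}(2|z_i|-z_i^2)\\
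&+(M^2-1)\|(z+\lambda\hat x^k)_{\Lambda^k-T}\|^2.
\end{aligned}\tag{7}
$$

We say that $H_k(Y)$ holds if there is a $\lambda\ge0$ such that $U_k(\lambda,z)\ge Y$ for all $z\in\mathcal V_k$.

Let $k<p$ and $z'\in\mathcal V_{k+1}$, and set $z=z'+\lambda(\hat x^{k+1}-\hat x^k)$. Then $\Phi z-\lambda r^k=\Phi z'-\lambda r^{k+1}$, so $z\in\mathcal V_k$. Also, $z=z'$ outside $\Lambda^{k+1}$. Hence (7) gives

$$U_{k+1}(\lambda,z')=U_k(\lambda,z)+\lambda^2\Delta_k+\sum_{i\in h^{k+1}}(d_iz_i^2-2|z_i|),\tag{8}$$

where $d_i=1$ for $i\in T$ and $d_i=M^2$ otherwise.

Finally, let $Y_1=6.4$ if $N=3$, and $Y_1=8+3\nu$ if $N\ge4$. For $Y\ge Y_1$, put

$$\omega=\frac{4\kappa}{(Y+1)^2}<1,\qquad \theta(Y)=\frac1{1-\omega}-\frac1{M^2-\omega}=\frac{M^2-1}{(1-\omega)(M^2-\omega)}.$$

The function $\theta$ is decreasing, and $\theta(Y)\ge1-\nu^2$.

The next four lemmas assume the hypotheses of Theorem 1, with $\rho_{NK}^-=1$ and $p$ active.

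*Lemma 1:* For each $k<p$ there is an $\ell\ge\mu_k$ such that, with $\eta_i=(|g_i^k|-\ell)_+$,

$$\Delta_k\ge\frac{4\ell^2}{1+\nu}+\frac1\kappa\sum_{i\in h^{k+1}}\eta_i^2.$$

*Proof:* See Appendix A. □

*Lemma 2:* If $k<p$ and $h^{k+1}\cap T=\emptyset$, then $H_{k+1}(Y_1)$ holds.

*Proof:* See Appendix B. □

*Lemma 3:* Let $k<p$ and $j=|h^{k+1}\cap T|$. If $H_k(Y)$ holds with $Y\ge Y_1$, then $H_{k+1}\big(Y+(1-j)\theta(Y)\big)$ holds.

*Proof:* See Appendix C. □

*Lemma 4:* If $H_p(Y)$ holds, then $Y\le(1-\nu)|T-\Lambda^p|$.

*Proof:* See Appendix D. □

*Proof of Theorem 1:* Define $Y_{D+1}=Y_D+\theta(Y_D)$ for $D\ge1$. Since $Y_1>2$, we have $Y_D\ge(1-\nu^2)(D+1)$. The increments of this sequence decrease, so

$$Y_D+(1-j)\theta(Y_D)\ge Y_{D+1-j}\qquad(0\le j\le D).\tag{9}$$

Fix an active $p$. We claim that $H_k(Y_{D_k})$ holds whenever $k\le p$ and $D_k\ge1$. We use induction, starting from $D_0=0$. Suppose $D_{k+1}\ge1$, and note that $D_{k+1}=D_k+1-j$ with $j=|h^{k+1}\cap T|$. If $D_k\le0$, then $j=0$ and $D_{k+1}=1$, so Lemma 2 applies. If $D_k\ge1$, then Lemma 3 and (9) apply. This proves the claim.

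Write $l=|T-\Lambda^p|$. If $D_p\ge1$, the claim and Lemma 4 give $(1+\nu)(D_p+1)\le l$, that is,

$$N(D_p+1)\le Ml.\tag{10}$$

Since $p$ is active, we have $l\ge1$, $Np+l\le NK$ and $\|r^p\|\ge\|\bar r^p\|-\|v\|>0$. Thus $p<K$ and another iteration is performed. We show that

$$|T\cup\Lambda^{p+1}|\le NK.\tag{11}$$

Let $j=|h^{p+1}\cap T|$. From $p\le D_p+K-l$ we obtain

$$|T\cup\Lambda^{p+1}|=N(p+1)+l-j\le NK+N(D_p+1)-Ml-j.$$

For $D_p\ge1$, (11) follows from (10). For $D_p\le0$, it follows unless $l=1$ and $j=0$.

To exclude that case, let $T-\Lambda^p=\{i\}$ and take any $i'\notin T\cup\Lambda^p$. We have $\rho_2^+\le2$. For $s\ge2$ this is part of (4), and for $s=1$ a trace bound gives $\rho_2^+\le2\rho_1^+-1\le1+2b_N<2$. Since $Np+2\le NK$, the Gram matrix of $a=P_{\Lambda^p}^\perp\phi_i$ and $a'=P_{\Lambda^p}^\perp\phi_{i'}$ has its eigenvalues in $[1,2]$. In particular, $|\langle a,a'\rangle|\le1/2$. As $\bar r^p=x_ia$,

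$$|g_i^p|-|g_{i'}^p|\ge|x_i|\big(\|a\|^2-\tfrac12\big)-2\sqrt2\|v\|\ge\tfrac12\|\bar r^p\|-2\sqrt2\|v\|>0.$$

Hence $i$ is selected and $j=1$. This proves (11).

Now let $p$ be the first count that is not active. By the above, the algorithm reaches it, and $|T\cup\Lambda^p|\le NK$. Therefore $\|\bar r^p\|\le4N\|v\|$.

Let $\bar x$ be supported in $\Lambda^p$ with $\Phi\bar x=P_{\Lambda^p}\Phi x$, and let $\Lambda\supset\Lambda^p$ be the final support estimate. Both $x-\bar x$ and $\hat x-\bar x$ are $NK$-sparse, and

$$\Phi(x-\bar x)=\bar r^p,\qquad \Phi(\hat x-\bar x)=P_\Lambda(\bar r^p+v).$$

It follows that $\|\hat x-x\|\le2\|\bar r^p\|+\|v\|\le(8N+1)\|v\|$. □

*Corollary 1:* Let $N\ge3$. The conclusion of Theorem 1 holds in each of the following cases:

(a) the atoms have unit norm and $\rho_{NK}^-\ge1-c_N$;

(b) $\delta_{NK}\le\min\left\{\frac13,\ \frac{(N-2)^2}{N^2+4N-4}\right\}$.

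*Proof:* For (a), take $s=1$ and use $1-c_N=1/(1+b_N)$. For (b), take $s=N$ and use $\rho_N^+/\rho_{NK}^-\le(1+\delta_{NK})/(1-\delta_{NK})$ together with $1+Nb_N=N^2/(4M)$. □

The constant in (a) cannot be improved for any $N$.

*Theorem 2:* Let $N\ge2$ and $c_N<\delta<1$. For every sufficiently large $K$ there are a matrix $\Phi$, with unit-norm atoms, $m<n$ and $\rho_{NK}^-\ge1-\delta$, and a $K$-sparse $x$, such that gOMP does not recover $x$ from $y=\Phi x$ in $K$ iterations. This holds for every tie-breaking rule.

*Proof:* See Appendix E. □

For the matrices of Theorem 2 and $s\le N$, a trace bound gives

$$\frac{\rho_s^+}{\rho_{NK}^-}\le1+\frac{s\delta}{1-\delta}.$$

The right side tends to $1+sb_N$ as $\delta\downarrow c_N$. Thus (4) is the best $K$-independent bound on $\rho_s^+/\rho_{NK}^-$ whenever $sb_N\le1$. This includes $s\le\min\{N,4\}$ for every $N\ge3$, and every $s\le N$ for $3\le N\le6$.

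Since $c_2=0$, three is the smallest $N\ge2$ that admits a positive one-sided constant independent of $K$. This does not conflict with Xu's conjecture [10] that $N=2$ suffices under the two-sided RIP.

When $K/N$ is small, an argument of the type used in [6], [8], [9] complements Theorem 1.

*Proposition 1:* Let $N,K\ge2$ and $v=0$. If $\rho_N^+<(1+4N/K)\rho_{NK}^-$, then gOMP recovers every $K$-sparse $x$. In particular, $\delta_{NK}<2N/(K+2N)$ is sufficient.

*Proof:* Normalize $\rho_{NK}^-=1$. Suppose that each of the first $k$ iterations selected a correct atom, and that $l=|T-\Lambda^k|\ge1$. Then $k\le K-l$, so $|T\cup\Lambda^k|\le NK$ and $r^k\ne0$.

Assume $h^{k+1}\cap T=\emptyset$. Choose $W\subset h^{k+1}$ with $|W|=N$ if $l\ge2$, and $|W|=N-1$ if $l=1$. Then $|T\cup\Lambda^k\cup W|\le NK$ and $|W|/l\ge N/K$. With $e=x-\hat x^k$,

$$0<\|r^k\|^2=\langle g^k,e\rangle\le\mu_k\sqrt l\,\|e\|\le\|e\|^2+l\mu_k^2/4.$$

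So $\mu_k>0$ and $e^tBe\le l\mu_k^2/4$. Since $g_W^k=(Be)_W$, (5) gives $|W|\mu_k^2\le(\rho_N^+-1)l\mu_k^2/4$, which contradicts the hypothesis. Every iteration therefore selects a correct atom until $T\subset\Lambda^k$, and then $\hat x^k=x$. □

We now compare with the earlier conditions. The bound in Corollary 1(b) equals $1/17$, $1/7$, $9/41$, $2/7$ for $N=3,4,5,6$, and $1/3$ for $N\ge7$.

For $N\ge7$ and $K\ge2$, both results in (1) follow from ours. Indeed, $\sqrt N/(\sqrt K+\sqrt N)$ is at most $2N/(K+2N)$ when $K\le4N$, and at most $1/3$ when $K\ge4N$.

For each $N\ge3$, Corollary 1(b) improves on [8], [9] once $K$ is large. For $N\ge7$, it does so when $K\ge8N$. For smaller $K$, the bound of [8], [9] allows a larger two-sided constant.

Relative to [10], [11], we lower the required $N$ from 8 to 3 and, for $N\ge8$, raise the constant from $1/8$ to $1/3$. However, the RIP orders in their noise-free conditions do not grow with $N$, and neither does the noise constant in [11].

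## IV. Conclusions

For unit-norm atoms and every $N\ge3$, we have determined the largest $K$-independent constant for which the lower RIP inequality of order $NK$ alone guarantees recovery by gOMP in $K$ iterations. The same condition gives stability under noise, with an error constant independent of $K$. For $N=2$, no positive constant of this kind exists. We do not claim that the two-sided bound in Corollary 1(b) or the noise constant is optimal, and we have not determined the one-sided threshold for each fixed $K$.

## Appendix A: Proof of Lemma 1

The argument refines the usual bound on the residual decrease [10, Lemma 2]. We use repeatedly that, for $c>0$,

$$a_1^2+\frac{a_2^2}c\ge\frac{(a_1+a_2)^2}{1+c}.\tag{A.1}$$

Write $h=h^{k+1}$, $g=g^k$ and $\mu=\mu_k$. Let $f$ be supported in $h$ with $\Phi f=P_hr^k$, and put $q=(Bf)_h$. Then $g_h=f_h+q$ and

$$\Delta_k\ge\|P_hr^k\|^2=\|f\|^2+f^tBf.$$

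Let $I\subset h$ index $s$ largest values of $|q_i|$. Put $\ell=\max\{\mu,\min_{i\in I}|q_i|\}$, and split $|q_i|=q_i'+q_i''$ with $q_i'=\min\{|q_i|,\ell\}$. The vector $q''$ vanishes outside $I$, so $\|q_I\|^2\ge\|q_I'\|^2+\|q''\|^2$. By (5) and $0<\kappa-1\le sb_N$,

$$\Delta_k\ge\|f\|^2+\frac{\|q_I'\|^2}{sb_N}+\frac{\|q''\|^2}{\kappa-1}.\tag{A.2}$$

First suppose $\ell>\mu$. Then $\|q_I'\|^2=s\ell^2$ and $\eta_i\le|f_i|+q_i''$. By (A.1) and (A.2), $\Delta_k\ge\ell^2/b_N+\sum_{i\in h}\eta_i^2/\kappa$. This suffices, because $1/b_N\ge4/(1+\nu)$ by (3).

Now suppose $\ell=\mu$. For $i\in h$ we have $|f_i|\ge(\mu-q_i')+(\eta_i-q_i'')$. Either $q_i''=0$ or $q_i'=\mu$, and in both cases

$$f_i^2\ge(\mu-q_i')^2+(\eta_i-q_i'')_+^2.$$

Also $\|q_I'\|^2/s\ge\|q'\|^2/N$. Hence (A.2) gives

$$\Delta_k\ge\sum_{i\in h}\left[(\mu-q_i')^2+\frac{(q_i')^2}{Nb_N}+(\eta_i-q_i'')_+^2+\frac{(q_i'')^2}{\kappa-1}\right]\overset{(A.1)}{\ge}\frac{N\mu^2}{1+Nb_N}+\frac1\kappa\sum_{i\in h}\eta_i^2.$$

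The lemma follows from (3). □

## Appendix B: Proof of Lemma 2

Write $h=h^{k+1}$. If $\mu_k=0$, then $g^k$ vanishes on $T$, so

$$0=\langle r^k,\Phi x\rangle=\|\bar r^k\|^2+\langle v,\bar r^k\rangle.$$

This is impossible, since $\|\bar r^k\|\ge\|\bar r^p\|>\|v\|$. We may therefore take $\lambda=1/\mu_k$. Put $\gamma=\lambda g^k$, so that $|\gamma_i|\ge1$ on $h$ and $|\gamma_i|\le1$ elsewhere.

Let $z'\in\mathcal V_{k+1}$, and let $z$ be as in (8). The definition of $U_k$ gives

$$U_k(\lambda,z)\ge z^tBz+\sum_{i\in h}(2|z_i|-2\gamma_iz_i).$$

Both $\Phi z'$ and $r^{k+1}$ are orthogonal to the atoms in $h$. Thus $\Phi_h^t\Phi z=\gamma_h$, that is, $(Bz)_h=\gamma_h-z_h$. By (6), (8) and Lemma 1,

$$U_{k+1}(\lambda,z')\ge\frac4{1+\nu}+\sum_{i\in h}\left[\frac{(\gamma_i-z_i)^2}{Nb_N}+M^2z_i^2-2\gamma_iz_i\right].$$

The minimum of the $i$-th bracket over $z_i$ is

$$\gamma_i^2\left[\frac{(1-\nu^2)^2}{Nb_N+\nu^2}-\nu^2\right]=\frac{\gamma_i^2F}N,\qquad F=\frac{4(1+\nu)^3(1-\nu)^2}{(1-\nu)^2+4\nu^3}-\nu(1+\nu).$$

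For $N=3$, we have $F=15/4$, so $U_{k+1}(\lambda,z')\ge8/3+15/4>6.4$.

For $N\ge4$, we have $4\nu^3\le\nu(1-\nu)^2$, so $F\ge4(1+\nu)^2-\nu(1+\nu)\ge4+7\nu$. Since $4/(1+\nu)\ge4-4\nu$, we obtain $U_{k+1}(\lambda,z')\ge8+3\nu$. □

## Appendix C: Proof of Lemma 3

Put

$$w=\frac2{Y+1},\qquad \Theta=\sqrt{Y^2-1+\nu^2},\qquad \sigma=\frac{\Theta-\nu}{Y+1},\qquad \tau=\frac{\Theta+\nu}{Y+1}.$$

Then $0<\sigma<\tau<1$, $1-\sigma\tau=w$, $\tau-\sigma=\nu w$ and $\omega=\kappa w^2$.

We first show that, for all $\lambda\ge0$ and $z\in\mathcal V_k$,

$$Q_k(\lambda,z)\ge Q_k(\tau\lambda,\sigma z).\tag{C.1}$$

This is clear for the term $z^tBz$ and for the coordinates in $\Lambda^k\cap T$. A coordinate $i\in\Lambda^k-T$ contributes to the difference the amount

$$M^2(1-\sigma^2)z_i^2+2(M^2-1)w\,z_i(\lambda\hat x_i^k)+(M^2-1)(1-\tau^2)(\lambda\hat x_i^k)^2.$$

This is a perfect square, because

$$(1-\sigma^2)(1-\tau^2)=(1-\sigma\tau)^2-(\tau-\sigma)^2=(1-\nu^2)w^2.$$

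Hence (C.1) holds.

Let $\lambda_0$ be a value for which $H_k(Y)$ holds, and take $\ell,\eta_i$ from Lemma 1. Set

$$a=\frac1{\sigma+w\lambda_0\ell/\tau},\qquad \lambda=\frac{a\lambda_0}\tau,\qquad\text{so that}\quad a\sigma+w\lambda\ell=1.$$

Let $z\in\mathcal V_k$ and $Z=\|z_{\Omega-\Lambda^k}\|_1$. Applying the hypothesis to $\sigma z/a$ gives

$$a^2Y\le a^2U_k(\lambda_0,\sigma z/a)=2a\sigma Z-2\sigma\tau\lambda\langle g^k,z\rangle+Q_k(\tau\lambda,\sigma z).$$

Therefore

$$U_k(\lambda,z)\overset{(C.1)}{\ge}a^2Y+2w\lambda\big(\ell Z-\langle g^k,z\rangle\big)\ge a^2Y-2w\lambda\sum_{i\in h^{k+1}}\eta_i|z_i|.$$

Insert this and Lemma 1 into (8). For each $i\in h^{k+1}$, completing two squares gives

$$\frac{\lambda^2\eta_i^2}\kappa-2w\lambda\eta_i|z_i|+d_iz_i^2-2|z_i|\ge(d_i-\omega)z_i^2-2|z_i|\ge-\frac1{d_i-\omega}.$$

The Cauchy–Schwarz inequality, applied to $a\sigma+w\lambda\ell=1$, gives

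$$a^2Y+\frac{4\lambda^2\ell^2}{1+\nu}\ge\frac1J,\qquad J=\frac{\sigma^2}Y+\frac{(1+\nu)w^2}4.$$

Exactly $j$ of the weights $d_i$ equal 1. So, for every $z'\in\mathcal V_{k+1}$,

$$U_{k+1}(\lambda,z')\ge\frac1J-\frac1{1-\omega}-\frac M{M^2-\omega}+(1-j)\theta(Y).\tag{C.2}$$

It remains to show that the first three terms on the right sum to at least $Y$. Substitution gives

$$J=\frac{Y+1-\nu-\epsilon}{(Y+1)^2},\qquad \epsilon=\frac{1-2\nu^2-2\nu(Y-\Theta)}Y.$$

As $\nu\le1/2$, we have $(1-2\nu^2)(1+2\nu)\ge1$. Also $Y-\Theta=(1-\nu^2)/(Y+\Theta)\le1/(Y+2)$. Hence

$$\epsilon(Y+1+2\nu)=1-2\nu^2+\frac{(1-2\nu^2)(1+2\nu)-2\nu(Y-\Theta)(Y+1+2\nu)}Y\ge1-2\nu^2.$$

In particular $\epsilon>0$. Keeping three terms of the geometric series for $1/J$,

$$\frac1J\ge Y+1+\nu+\epsilon+\frac{(\nu+\epsilon)^2}{Y+1}\ge Y+1+\nu+\frac{1-\nu^2}{Y+1}.$$

On the other hand,

$$\frac1{1-\omega}+\frac M{M^2-\omega}\le1+\nu+(1+\nu^3)\frac\omega{1-\omega}.$$

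It thus suffices that $(1-\nu^2)/(Y+1)\ge(1+\nu^3)\omega/(1-\omega)$, which is equivalent to

$$\frac{Y+1}{4\kappa}-\frac1{Y+1}\ge1+\frac{\nu^2}{1-\nu}.\tag{C.3}$$

The left side increases with $Y$, so we check (C.3) at $Y=Y_1$.

- If $N=3$, then $\kappa\le9/8$. The left side is at least $7.4/4.5-1/7.4>1.509$, and the right side is $3/2$.
- If $N=4$, then $\kappa\le4/3$. The left side is at least $15/8-1/10$, and the right side is $7/6$.
- If $N\ge5$, then $\kappa\le2$. The left side is at least $(9+3\nu)/8-1/9>1+3\nu/8$, and the right side is at most $1+\nu/3$.

So (C.3) holds, and (C.2) proves the lemma. □

## Appendix D: Proof of Lemma 4

Write $\Lambda=\Lambda^p$. Let $\bar x$ and $f$ be supported in $\Lambda$, with $\Phi\bar x=P_\Lambda\Phi x$ and $\Phi f=P_\Lambda v$. Then $\hat x^p=\bar x+f$ and $\|f\|\le\|v\|$. The vector $e=x-\bar x$ satisfies $\Phi e=\bar r^p$, so it lies in $\mathcal V_p$. Put

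$$R=\|\bar r^p\|^2,\qquad S=\|x_{T-\Lambda}\|^2.$$

The lower RIP inequality gives $\|e_\Lambda\|^2\le R-S$.

Let $\lambda\ge0$ be arbitrary, put $\zeta=1-\nu/2$, and take $z=\lambda\zeta e$. On $\Lambda-T$ we have $z+\lambda\hat x^p=\lambda(f-\nu e/2)$. Thus the last term of (7) is at most

$$\lambda^2\left[2M^2\|v\|^2+\frac{1-\nu^2}2(R-S)\right].$$

Moreover, $\langle r^p,\bar r^p\rangle\ge R-\|v\|\sqrt R$. Since $p$ is active,

$$2\|v\|\sqrt R+2M^2\|v\|^2\le\frac{(N+1)^2}{8N^2}R\le\frac R4.$$

Using these estimates and $2\zeta-\zeta^2=1-\nu^2/4$ in (7), and then $R\ge S$, we obtain

$$
\begin{aligned}
U_p(\lambda,z)&\le2\lambda\zeta\|x_{T-\Lambda}\|_1-\lambda^2\left[\frac{1+\nu^2}4R+\Big(\zeta^2+\frac{1-\nu^2}2\Big)S\right]\\
&\le\sum_{i\in T-\Lambda}\left[2\zeta\lambda|x_i|-\Big(\frac74-\nu\Big)\lambda^2x_i^2\right]\le\frac{\zeta^2}{7/4-\nu}\,|T-\Lambda|.
\end{aligned}
$$

For $\nu\le1/2$, we have $\zeta^2\le\frac98(1-\nu)$ and $7/4-\nu\ge5/4$. The last expression is therefore at most $(1-\nu)|T-\Lambda|$. □

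## Appendix E: Proof of Theorem 2

We first build $K$ blocks of $N$ atoms, each block containing one correct atom, in which all remaining blocks are tied at every iteration. We then break the ties and move part of the support to atoms that are never selected. Auxiliary symbols are local to this appendix.

Choose $b>b_N$ and $0<\varepsilon\le1/4$ with

$$\frac{(1-\varepsilon)^4}{(1+b)(1+\varepsilon^2)^2}\ge1-\delta.\tag{E.1}$$

Put $\alpha=\sqrt{1+Nb}$ and $\beta=\sqrt{Nb}$. At $b=b_N$ their sum equals $\sqrt M$, so

$$C=\frac{\sqrt M}{\alpha+\beta-\sqrt M}>0.$$

Fix an integer $J\ge9/\varepsilon^2$, and let $L=\lfloor K/(2J+2)\rfloor$ and $q=(L-1)/(L+1)$. All asymptotic statements refer to $K\to\infty$ with $N,b,\varepsilon,J$ fixed.

*Step 1: a triangular matrix.* Index $\mathbb R^{K+1}$ by $0,\dots,K$. Let $a_j=L^{-1/2}$ for $j<K$, and $a_K=1$. Let $V$ be the upper triangular matrix with

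$$V+V^t=2aa^t.$$

Put $S_k=q^k(L+1)/(2\sqrt L)$. Define $\xi_j=q^j$ for $j<K$, and $\xi_K=S_K$. Then $\sum_{j\ge k}a_j\xi_j=S_k$. For $k<K$ we get $(V\xi)_k=a_k(S_k+S_{k+1})=\xi_k$, and also $(V\xi)_K=\xi_K$. Thus $V\xi=\xi$.

*Step 2: atoms with tied correlations.* Choose an orthonormal basis $o_1,\dots,o_N$ of $\mathbb R^N$ such that $o_1=\mathbf 1/\sqrt N$ and the first standard basis vector is $(o_1+\sqrt M\,o_2)/\sqrt N$. Here $\mathbf 1$ denotes the all-ones vector.

For a $(K+1)\times N$ array $Z$, put

$$z_i=Zo_i,\qquad u=(\beta\mathbf I+\alpha V)z_1,\qquad w=CV(z_2-u).$$

Let $\Psi Z$ be the array with columns

$$\alpha(\mathbf I+V)z_1,\quad z_2+w,\quad z_3,\ \dots,\ z_N.$$

We regard arrays as Euclidean vectors. Expanding the squares and using $\alpha^2-\beta^2=1$,

$$\|\Psi Z\|^2-\|Z\|^2=2\alpha(\alpha-\beta)\langle a,z_1\rangle^2+2C\langle a,z_2-u\rangle^2+\|u+w\|^2\ge0.\tag{E.2}$$

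Let $\psi_{j,i}$ be the image under $\Psi$ of the $(j,i)$-th unit array. Call $\{\psi_{j,1},\dots,\psi_{j,N}\}$ block $j$, and set

$$y=\sum_{j=0}^K\xi_j\psi_{j,1}.$$

By $V\xi=\xi$ and the choice of $C$, the first column of $y$ is $2\alpha\xi/\sqrt N$ and its other columns vanish.

The matrix $V$ is upper triangular, and $\Psi$ is injective by (E.2). So blocks $0,\dots,k-1$ span exactly the arrays supported in rows $0,\dots,k-1$. The residual $r^k$ of $y$ after projection onto these blocks therefore has first column $2\alpha\xi^{(k)}/\sqrt N$, where $\xi^{(k)}$ is $\xi$ with its first $k$ entries set to zero.

For $j\ge k$ we have $(V\xi^{(k)})_j=\xi_j$. Since $V^t=2aa^t-V$, it follows that

$$\langle\psi_{j,i},r^k\rangle=\frac{2\alpha^2}N\big((\mathbf I+V^t)\xi^{(k)}\big)_j=\frac{4\alpha^2}Na_jS_k.$$

Thus all atoms in blocks $k,\dots,K-1$ have the same correlation $\gamma_k>0$ with $r^k$, while $\psi_{K,1}$ has correlation $\sqrt L\,\gamma_k$. Discard the other atoms of block $K$.

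Since $\|a\|^2=K/L+1=O(1)$, the operator norm of $V$ is $O(1)$, and its columns with index $j<K$ have norm $O(L^{-1/2})$. Consequently $\|\psi_{K,1}\|=O(1)$. For $j<K$, the atom $\psi_{j,i}$ differs by $o(1)$, uniformly, from the atom obtained with $V=0$. These atoms therefore have squared norm $1+b+o(1)$, and those in different blocks have inner product $o(1)$.

*Step 3: three modifications.* Each of the following changes preserves $y$ and the span of blocks $0,\dots,k-1$ for every $k\le K$. Hence it preserves every $r^k$.

(i) For $1\le j<K$ and all $i$, simultaneously replace $\psi_{j,i}$ by $\psi_{j,i}-\varepsilon\psi_{j-1,i}$. The correlation with $r^k$ remains $\gamma_k$ in block $k$, and becomes $(1-\varepsilon)\gamma_k$ in blocks $k+1,\dots,K-1$. By (E.2), the smallest singular value of the system is at least $1-\varepsilon$. The expansion of $y$ still uses only the first atom of each block. Its coefficients for $j<K$ are now

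$$\xi_j'=\sum_{l=j}^{K-1}\varepsilon^{l-j}\xi_l\in[\xi_j,2\xi_j].$$

(ii) Choose $2L$ disjoint intervals $\{j_0,\dots,j_0+J\}$ in $\{0,\dots,K-1\}$. In each interval, add $\tau$ times the first atom of block $j_0$ to the first atom of each of the other $J$ blocks, where

$$\tau=\frac{\xi_{j_0}'}{\xi_{j_0+1}'+\dots+\xi_{j_0+J}'}\le\frac2{Jq^J}\le\frac3J\le\frac{\varepsilon^2}3$$

for large $K$. This removes block $j_0$ from the expansion of $y$. The matrix of atoms is multiplied on the right by $\mathbf I+E$, where $E$ has operator norm at most $3/\sqrt J\le\varepsilon$. So its smallest singular value is at least $(1-\varepsilon)^2$.

The correlations with $r^k$ in block $k$ are unchanged. Those in blocks $k+1,\dots,K-1$ have magnitude at most $(1-\varepsilon+\varepsilon^2/3)\gamma_k$.

(iii) Add $2L$ coordinates, with standard basis $e_1,\dots,e_{2L}$. Replace $\psi_{K,1}$ by the $2L$ atoms

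$$\frac{\psi_{K,1}}{\sqrt{2L}}\ \oplus\ \sqrt{1+b}\,\Big(e_i-\frac{\mathbf 1}{2L}\Big),\qquad i=1,\dots,2L.$$

Their sum is $\sqrt{2L}\,\psi_{K,1}$. Each has squared norm $1+b+o(1)$, and its correlation with $r^k$ is $\gamma_k/\sqrt2\le(1-\varepsilon)\gamma_k$. Splitting their coefficient vector along $\mathbf 1$ and its orthogonal complement shows that the lower bound $(1-\varepsilon)^2$ on the singular values is preserved.

The vector $y$ is now a positive combination of exactly $(K-2L)+2L=K$ atoms.

*Step 4: normalization.* After (i), the atoms in blocks $0,\dots,K-1$ have squared norm $1+b+o(1)$ or $(1+b)(1+\varepsilon^2)+o(1)$. Since $\tau\le\varepsilon^2/3$, for large $K$ every final atom has norm between $(1-\varepsilon^2)\sqrt{1+b}$ and $(1+\varepsilon^2)\sqrt{1+b}$.

Scale all atoms to unit norm. Let $\Phi$ be the resulting matrix, and let $x$ be the $K$-sparse coefficient vector of $y$. By (E.1), $\|\Phi z\|^2\ge(1-\delta)\|z\|^2$ for all $z$. Moreover,

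$$\frac1{1+\varepsilon^2}>\frac{1-\varepsilon+\varepsilon^2/3}{1-\varepsilon^2}\qquad(0<\varepsilon\le1/4).$$

So the $N$ atoms of block $k$ have strictly larger correlation magnitudes with $r^k$ than all other atoms. By induction, gOMP selects blocks $0,\dots,K-1$ in order. It never selects the $2L$ correct atoms introduced in (iii), and hence $\hat x\ne x$.

Finally, restrict the measurement space to the span of the atoms, so that $\Phi$ is square. To obtain $m<n$, take its direct sum with the $d\times(d+1)$ matrix whose columns are the unit vertices of a regular simplex centered at the origin, where $d\ge NK/\delta$. The added atoms are orthogonal to every residual. Any $NK$ of them have a Gram matrix with smallest eigenvalue $1-(NK-1)/d\ge1-\delta$. Thus both the failure and the bound $\rho_{NK}^-\ge1-\delta$ persist. □
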